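\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\NA}{\mathsf{NA}}
\newcommand{\ON}{\mathsf{ON}}
\newcommand{\PL}{\mathsf{PLAN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\fmax}{f^{\max}}
\newcommand{\sse}{\subseteq}
\newcommand{\sm}{\setminus}

\title{Changes of Plan in Stochastic Probing:\\ A Square-Root Law for XOS Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stochastic probing we examine a sequence of elements, subject to a prefix-closed constraint, and take the best subset of those that turn out to be active. For XOS objectives of width $W$, Gupta, Nagarajan and Singla showed that fixing the sequence in advance can cost a factor of about $\log W$. We ask what is lost if the planned sequence may be revised $r$ times. For every $r\ge1$ that is polylogarithmic in $W$, the answer is
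\[ \frac{\log W}{r\log\log W}+\sqrt{\log W}, \]
up to a factor of $O(\sqrt{\log\log W})$. For unweighted objectives we determine it up to a constant. So changes of plan are valuable until the gap is about $\sqrt{\log W}$, where it stalls. A constant gap takes $W^{\Theta(1)}$ changes.

The square root comes from a tradeoff between the two powers of the optimal strategy: it adapts its probes, and it chooses its subset in hindsight. Giving up either power can cost a factor of $\Omega(\log W/\log\log W)$. We show that on every instance the \emph{product} of the two losses is $O(\log W)$, and that this is nearly tight for every way of splitting the product. In particular, the better of a non-adaptive strategy and an online strategy is always within $O(\sqrt{\log W})$ of the optimum.
\end{abstract}

\section{Introduction}

Consider a robot that surveys a set of sites. Site $e$ holds an item with a known probability $p_e$, independently of the other sites, and the robot learns whether the item is there by visiting, or \emph{probing}, the site. Only certain routes are allowed. When the trip is over we select some of the items that were found, and a set function $f$ tells us what they are worth. This is the stochastic probing problem. Its optimal strategy is a decision tree, which may redirect the robot after every probe. A \emph{non-adaptive} strategy files a route before leaving and never departs from it. The ratio between the two optimal values is the \emph{adaptivity gap}.

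Gupta, Nagarajan and Singla~\cite{GNS17} showed that this gap is constant when $f$ is submodular. When $f$ is an XOS function of \emph{width} $W$, that is, a maximum of $W$ linear functions, they proved that the gap is $O(\log W)$ and can be $\Omega(\log W/\log\log W)$. Their submodular proofs cut the decision tree into \emph{stems}, the paths that the strategy follows for as long as it finds nothing. They then induct on the \emph{deepness} of the tree, which is the number of times a run can leave a stem.

In~\cite{GNS17} deepness is only a device for the induction, but it suggests a resource. A stem is a plan, and to leave the stem is to change the plan. For the robot, looking at a site is cheap, whereas each new route may have to be computed, approved and coordinated with others. So let a strategy observe everything, and charge it only when it abandons its current plan. \emph{How many changes of plan does it take to recover the value of adaptivity?}

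The lower-bound example of~\cite{GNS17} suggests a simple answer. There each change of plan earns one more unit of value, and $O(\log W)$ changes recover everything. We show that in general this picture is right only until the gap has dropped to about $\sqrt{\log W}$.

\subsection{Our Results}

As in~\cite{GNS17}, the probing constraint is an arbitrary prefix-closed family of sequences, and the linear functions defining $f$ may have coefficients of either sign. Negative coefficients can express a constraint on the selection. For example, selecting a maximum-weight member of a downward-closed family with $W$ maximal sets is an objective of width $W$. We call $f$ \emph{unweighted} if all its positive coefficients equal $1$. Throughout, $W\ge16$ and $L:=\ln W$.

\paragraph{Adaptivity and Hindsight.}
Let $\OPT$ be the optimal adaptive value and $\NA$ the optimal non-adaptive value. Both kinds of strategy select their subset after the last probe. An \emph{online} strategy may probe adaptively, but it must keep or discard each active element on the spot. Let $\ON$ be the optimal online value, and call $\OPT/\ON$ the \emph{hindsight gap}. This gap too can be $\Omega(\log W/\log\log W)$~\cite{BIK07,Rub16}. Our first theorem says that the two gaps share a single logarithm.

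\begin{theorem}[Product of the Gaps]\label{thm:product}
For every XOS function of width $W$ and every prefix-closed constraint,
\[ \frac{\OPT}{\NA}\cdot\frac{\OPT}{\ON}=O(\log W). \]
In particular, $\OPT\le O(\sqrt{\log W})\cdot\max\{\NA,\ON\}$. For unweighted functions the last factor improves to $O(\sqrt{\log W/\log\log W})$.
\end{theorem}

Both ratios are at least $1$, so this contains the $O(\log W)$ adaptivity gap of~\cite{GNS17}. It also explains a feature of their lower bound, in which the good adaptive strategy happens to be online. Whenever the adaptivity gap is near $\log W$, some online strategy must be nearly optimal. Up to a factor of $\log\log W$, there is no other restriction on the pair of gaps.

\begin{theorem}\label{thm:product-lb}
For all integers $\alpha,\beta\ge2$ there is an unweighted instance with $\ln W=\alpha\beta\ln\max\{\alpha,\beta\}$ whose adaptivity gap is at least $\alpha/4$ and whose hindsight gap is at least $\beta/4$.
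\end{theorem}

Taking $\alpha=\beta$ shows that the unweighted bound in Theorem~\ref{thm:product} is tight up to a constant.

\paragraph{Changes of Plan.}
Let $\PL_r$ be the optimal value of a strategy that changes its plan at most $r$ times and selects at the end, so that $\PL_0=\NA$. Let $G(r,W)$ be the supremum of $\OPT/\PL_r$ over instances of width at most $W$. Negative coefficients play no role here, and $G(r,W)$ is unchanged if we allow only monotone XOS functions.

\begin{theorem}[Changes of Plan]\label{thm:plans}
For all $r\ge1$,
\[
\Omega\bigg(\frac{L}{r\log L}+\sqrt{\frac{L}{\log(rL)}}\bigg)\;\le\;G(r,W)\;\le\;
O\bigg(\min\Big\{\frac{L}{r\log L}+\sqrt L,\;\;1+\frac{L}{\log(r+1)}\Big\}\bigg).
\]
For unweighted functions and $r\le L^{O(1)}$, the worst-case gap is $\Theta\big(\frac{L}{r\log L}+\sqrt{L/\log L}\big)$.
\end{theorem}

Thus $G(r,W)=\Theta(L/(r\log L))$ for $r\le\sqrt L/\log L$. Raising $r$ from there to $L^{100}$ improves the worst case by a factor of only $O(\sqrt{\log L})$. To reach a constant gap, $W^{\Omega(1)}$ changes are necessary, and $W^{\varepsilon}$ changes suffice for any fixed $\varepsilon>0$. All these results concern the existence of strategies, and we make no claim about computing them.

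\subsection{Our Techniques}

The XOS bound of~\cite{GNS17} applies a martingale inequality to each linear function and takes a union bound. It uses the non-adaptive value to control the mean of each function and the contribution of large elements. We use more: a non-adaptive strategy also profits from the \emph{upper tails} of the linear functions. If a path contains many disjoint sets, each with a small chance of being valuable, then one of them probably is. So for any parameter $K$, each path has a \emph{kernel} of total probability $\ee^{O(K)}$ outside which every linear function has a thin tail. This kernel depends on the whole path, which rules out a martingale argument. In \S\ref{sec:kernel} we use exponential weights to build a comparable kernel as the path unfolds. The adaptive strategy earns only $O(1+L/K)\cdot\NA$ outside it.

Inside the kernel we can do without hindsight (\S\ref{sec:online}). Mark the elements that the optimal strategy eventually selects, and imagine that each mark is disclosed when its element is probed. The marks are a function of the outcomes, so disclosing them adds no entropy. This forces many marks to fall at steps where their conditional probability is not much larger than the activation probability, and an online strategy can collect such marks by coupling. The kernel is therefore worth $O(K)\cdot\ON+O(\NA)$. Balancing the two bounds gives Theorem~\ref{thm:product}.

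The online strategy that we obtain changes its plan only when it keeps an element. This leads to the upper bounds in Theorem~\ref{thm:plans}. The square-root lower bound uses a long sequence of small trees, in each of which success is unlikely and requires several reactions in a row.

\subsection{Related Work}

Adaptivity gaps go back to Dean, Goemans and Vondr\'ak~\cite{DGV08}, and the probing model to~\cite{GN13,GNS16}. Following~\cite{GNS17}, Bradac, Singla and Zuzic~\cite{BSZ19} showed that the gap for monotone submodular functions is exactly $2$. Special classes of norms were treated in~\cite{PRS23,KMS24}. For XOS functions of arbitrary width on $n$ elements, Li, Liu and Zhang~\cite{LLZ25} proved a bound of $O(\log^2n)$, and Rubinstein and Singla~\cite{RS26} showed that it is nearly tight. The latter remark that their lower bound holds even when the adaptive strategy must select online.

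When the order of the probes is fixed, a bound on the hindsight gap is a prophet inequality. For downward-closed families, Rubinstein~\cite{Rub16} proved an $O(\log n)$ bound for $0/1$ values. The disjoint-blocks example of~\cite{BIK07,Rub16} nearly matches it, and~\cite{RS26} gives an $\widetilde\Omega(\log^2n)$ lower bound for general values. Our Lemma~\ref{lem:online} is an analogue of Rubinstein's theorem for decision trees, with total probability in place of $n$. These works bound one gap at a time, and we know of no earlier tradeoff between the two. Our lower bounds are built from the blocks example and the tree example of~\cite{GNS17}.

Limited adaptivity is usually measured in rounds of observation, as for submodular cover~\cite{AAK19,GGN21} and stochastic knapsack~\cite{BT26}. A strategy with $r+1$ rounds changes its plan at most $r$ times, so our lower bounds apply to rounds. Our upper bounds use the freedom to watch every probe. Counting changes of plan is closer to counting the wrong guesses in a decision tree, as Lin and Lin~\cite{LL16} do in quantum query complexity.

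We borrow three familiar tools. Walking down the optimal tree on simulated outcomes comes from~\cite{GNS16,GNS17}. Exponential potentials are standard in online load balancing and covering~\cite{AAF97,AAA09}. Combining the entropy chain rule with a step-by-step coupling is in the spirit of Marton~\cite{Mar96}.

\section{Preliminaries and Notation}

The ground set $X$ is finite. The set $R$ of active elements contains each $e\in X$ independently with probability $p_e$. All optimal values are continuous in these probabilities, so we assume $0<p_e<1$. For $c\in\R^X$ we write $c(S)=\sum_{e\in S}c(e)$, and likewise $p(S)=\sum_{e\in S}p_e$. The base of the natural logarithm is written $\ee$.

The objective is $f(S)=\max\{0,a_1(S),\ldots,a_W(S)\}$ with $a_i\in\R^X$. Setting $b_i(e):=\max\{a_i(e),0\}$, we have
\[ \fmax(S):=\max_{T\sse S}f(T)=\max_i b_i(S). \]

\paragraph{Strategies.}
We are given a prefix-closed family of \emph{feasible} sequences of distinct elements. A strategy probes a feasible sequence $P$, which we also view as a set, and finds the active elements $A=P\cap R$. Its value is $\E[\fmax(A)]$. The value of an online strategy is instead the expectation of $f$ on the set it keeps. Strategies may use private coins, all tossed at the start; this does not change any optimal value. We fix an optimal deterministic decision tree $\T$. We assume $\OPT>0$, which implies $\NA,\ON>0$.

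\begin{definition}[changes of plan]
A \emph{plan} is a sequence that feasibly extends the probes made so far. A strategy starts with a plan, always probes the next element of its current plan, and stops when the plan is exhausted. After any probe it may replace the rest of the plan, using everything it has seen. This is a \emph{change of plan}. The best value of a strategy that makes at most $r$ changes on every run is $\PL_r$.
\end{definition}

A tree of deepness $r$ makes at most $r$ changes, with its stems as the plans. Unlike deepness, our measure does not charge for an active element that causes no reaction.

\paragraph{Two Standard Estimates.}
A random set $D\sse P$ is \emph{predictable} if the membership of each element is decided before that element is probed. In a decision tree, such a set is specified by a set of nodes. Given $c_1,\ldots,c_W\in\R_{\ge0}^X$ and $\lambda>0$, define the \emph{loads}
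\begin{equation}\label{eq:load}
\ell_i(e):=\ln\big(1+p_e(\ee^{\lambda c_i(e)}-1)\big).
\end{equation}
By convexity, for $y>0$,
\begin{equation}\label{eq:convex}
c_i(e)\le y\quad\Longrightarrow\quad \ell_i(e)\le p_ec_i(e)\cdot(\ee^{\lambda y}-1)/y.
\end{equation}

\begin{lemma}\label{lem:mgf}
Let $D$ be predictable, with $\ell_i(D)\le\Lambda$ for all $i$ on every run. Then $\E[\ee^{\lambda c_i(D\cap R)}]\le\ee^\Lambda$ for all $i$, and $\E[\max_ic_i(D\cap R)]\le(L+\Lambda)/\lambda$.
\end{lemma}
\begin{proof}
Let $D_t$ be the part of $D$ among the first $t$ probes. Then $\exp(\lambda c_i(D_t\cap R)-\ell_i(D_t))$ is a martingale with mean $1$, which gives the first bound. For the second, sum over $i$ and apply Jensen's inequality.
\end{proof}

The next lemma is essentially the XOS bound of~\cite{GNS17}, with the observation that it also holds for online strategies.

\begin{lemma}\label{lem:base}
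Let $V\ge\min\{\NA,\ON\}$, and call $e$ \emph{large} if $f(\{e\})>2V$.
\begin{enumerate}
\item[(i)] For every feasible $P$ and every $i$, we have $\sum_{e\in P}p_eb_i(e)\le V$.
\item[(ii)] For every strategy, $\E\big[\sum_{e\in A\text{ large}}f(\{e\})\big]\le2V$.
\item[(iii)] $\OPT\le(2L+4)V$.
\end{enumerate}
\end{lemma}
\begin{proof}
A strategy that is both non-adaptive and online has value at most $V$. For (i), probe $P$ and keep the active elements with $a_i(e)>0$.

For (ii), probe a fixed feasible $P$ and keep the first active large element. This has value
\[ \sum_{e\in P\text{ large}}p_e\,f(\{e\})\,\Pr[\text{no earlier large element of $P$ is active}]\;\le\;V. \]
The value is also at least $2V$ times the probability that $P$ has an active large element. That probability is therefore at most $\frac12$, and so $\sum_{e\in P\text{ large}}p_ef(\{e\})\le2V$. The expectation in (ii) is the average of this sum over the strategy's random path.

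For (iii), apply Lemma~\ref{lem:mgf} to the remaining elements with $\lambda=1/(2V)$. By (i) and~\eqref{eq:convex} we may take $\Lambda=1$, so they contribute at most $2V(L+1)$. Now add (ii).
\end{proof}

\section{Reducing to a Small Kernel}\label{sec:kernel}

In this section we show that most of the advantage of an adaptive strategy comes from a predictable set whose total probability is bounded independently of $W$ and $|X|$.

\begin{lemma}[Kernel]\label{lem:kernel}
Let $V\ge\NA$ and $K\ge1$. Let $0\le c_i\le b_i$ be vectors whose nonzero entries lie in $[V/K,\,2V]$. Then the tree $\T$ has a predictable set $H$ such that $p(H)\le\ee^{22K}$ on every run, and
\[ \E\big[\max_ic_i(A\sm H)\big]\le(6+2L/K)\,V. \]
\end{lemma}

Set $\lambda=K/V$ and define the loads by~\eqref{eq:load}. If $c_i(e)=0$ then $\ell_i(e)=0$. Otherwise $1\le\lambda c_i(e)\le2K$, and hence
\begin{equation}\label{eq:loadbounds}
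p_e\le\ell_i(e)\le2K\qquad\text{and}\qquad \ee^{\ell_i(e)}-1\le\ee^{2K}p_e.
\end{equation}
The lower bound is Jensen's inequality, $\ell_i(e)\ge p_e\lambda c_i(e)$.

\subsection{A Kernel for a Fixed Path}

\begin{claim}\label{clm:tail}
If a fixed set $S$ has $\ell_i(S)\ge5K$, then $\Pr[c_i(S\cap R)\ge2V]\ge\ee^{-5K}$.
\end{claim}
\begin{proof}
The variable $Z=\lambda c_i(S\cap R)$ is a sum of independent terms in $[0,2K]$, and $\E[\ee^Z]=\ee^{\ell_i(S)}\ge\ee^{5K}$. The probability in question is $q=\Pr[Z\ge2K]$.

Scan the terms in a fixed order, closing the current segment as soon as its sum reaches $2K$. Let $\Gamma$ be the number of closed segments. Every segment has sum less than $4K$, so $Z\le4K(\Gamma+1)$. Given the scan up to the end of a segment, another segment closes with probability at most $q$. Hence $\Pr[\Gamma\ge j]\le q^j$. If $q<\ee^{-5K}$, then
\[ \E[\ee^Z]\le\sum_{j\ge0}\ee^{4K(j+1)}\ee^{-5Kj}=\frac{\ee^{5K}}{\ee^K-1}<\ee^{5K}, \]
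a contradiction.
\end{proof}

\begin{claim}\label{clm:offline}
Every feasible $P$ has a subset $H^*$ with $p(H^*)\le\ee^{7K}$ and $\ell_i(P\sm H^*)<5K$ for all $i$.
\end{claim}
\begin{proof}
While the remaining elements of $P$ have load at least $5K$ for some $i$, remove an inclusion-minimal subset $S$ of them with $\ell_i(S)\ge5K$. By minimality, $c_i$ is positive on $S$ and $\ell_i(S)<7K$. So $p(S)<7K$ by~\eqref{eq:loadbounds}.

The removed sets are disjoint, so their events in Claim~\ref{clm:tail} are independent. If there were at least $\ee^{5K}$ of them, then probing $P$ would give $\NA\ge(1-1/\ee)\cdot2V>V$. Hence their union $H^*$ has $p(H^*)\le7K\ee^{5K}\le\ee^{7K}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kernel}}

\begin{proof}
We build $H$ as the probes are made. When $e$ is about to be probed, let $D$ be the set of earlier probes that were not put in $H$, and give function $i$ the weight $w_i=\ee^{\ell_i(D)}$. Put $e$ in $H$ exactly when
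\begin{equation}\label{eq:rule}
\sum_{i:\,c_i(e)>0}w_i\;>\;\ee^{-14K}\sum_iw_i .
\end{equation}
This set is predictable. To analyze it, fix a root-leaf path $P$ and the set $H^*$ from Claim~\ref{clm:offline}. Define auxiliary weights $u_i=\ee^{\ell_i(D\cap H^*)}$. They never decrease, and at all times
\[ 1\le u_i\le w_i\le\ee^{5K}u_i. \]

\emph{The load outside $H$.} The potential $\Phi=\sum_iu_i$ starts at $W$ and changes only at elements $e\in H^*\sm H$. Condition~\eqref{eq:rule} fails at such an element, so by~\eqref{eq:loadbounds} the increase is at most
\[ \ee^{2K}p_e\sum_{i:\,c_i(e)>0}w_i\;\le\;\ee^{2K}p_e\cdot\ee^{-14K}\cdot\ee^{5K}\Phi\;=\;\ee^{-7K}p_e\Phi. \]
Since $p(H^*)\le\ee^{7K}$, the final weights $\bar u_i$ satisfy $\sum_i\bar u_i\le\ee W$. Therefore
\[ \ell_i(P\sm H)\le\ln\bar u_i+5K\le L+1+5K. \]
This holds on every path. Lemma~\ref{lem:mgf}, applied to the predictable set $P\sm H$, gives
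\[ \E\big[\max_ic_i(A\sm H)\big]\le(2L+1+5K)V/K\le(6+2L/K)V. \]

\emph{The size of $H$.} Every $e\in H$ satisfies~\eqref{eq:rule} when it is probed, and $\sum_iw_i\ge W$ at that time. Hence $\sum_{i:\,c_i(e)>0}\bar u_i\ge\ee^{-19K}W$. Multiply by $p_e$, sum over $H\sm H^*$, and use~\eqref{eq:loadbounds}:
\[ \ee^{-19K}W\cdot p(H\sm H^*)\le\sum_i\bar u_i\sum_{e\in P\sm H^*:\;c_i(e)>0}p_e\le\sum_i\bar u_i\,\ell_i(P\sm H^*)\le5K\cdot\ee W. \]
Thus $p(H)\le\ee^{7K}+5\ee K\cdot\ee^{19K}\le15K\ee^{19K}\le\ee^{22K}$.
\end{proof}

\section{Selecting Online from a Small Kernel}\label{sec:online}

We now show that hindsight is of limited use within a set of small total probability. The strategies we construct have a special form, which we will need in \S\ref{sec:plans}.

\begin{definition}[lazy strategy]
For $x>0$, a set $S$ is \emph{$x$-good} if there is an $i$ with $a_i(e)\ge x$ for all $e\in S$. An online strategy is \emph{$x$-lazy} if the set it keeps is always $x$-good, and it changes its plan only immediately after keeping an element.
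\end{definition}

Subsets of $x$-good sets are $x$-good, and an $x$-good set $S$ has $f(S)\ge x|S|$.

\begin{lemma}\label{lem:online}
Let $H$ be a predictable set in $\T$ with $p(H)\le M$ on every run, where $M\ge1$. Suppose each leaf of $\T$ is assigned an $x$-good set $B\sse A\cap H$. Then there is an $x$-lazy strategy whose expected number $m$ of kept elements satisfies, for every $\theta\ge8$,
\[ \E|B|\le\frac{2}{\ln\theta}\big((\theta+\ln M)\,m+1\big). \]
\end{lemma}

\begin{proof}
Record a run of $\T$ as a \emph{transcript} with one symbol per probe: \texttt{no} if the element is inactive, \texttt{mark} if it lies in $B$, and \texttt{yes} otherwise. We consider only prefixes of transcripts that have positive probability. A proper prefix determines a node of $\T$, and hence the next element $e$. Write $p=p_e$, and let $q_0,q_1,\nu$ be the conditional probabilities, given the prefix, that the next symbol is \texttt{no}, \texttt{yes} or \texttt{mark}. Earlier marks carry information about the future, so $q_0$ need not equal $1-p$, and $\nu$ may exceed $p$.

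Below, $\sum$ denotes a sum over the steps of the random transcript. Note that $\E\sum\nu=\E|B|$, and that $\nu=0$ at steps outside $H$. We use the convention that a term with a zero factor in front of a logarithm is zero.

\begin{claim}\label{clm:entropy}
$\E\sum\nu\ln(\nu/p)\le\E|B|$.
\end{claim}
\begin{proof}
The transcript and the leaf determine each other, so they have the same probability. The probability of the transcript is the product of the conditional probabilities of its symbols. The probability of the leaf is a product of factors $p$ and $1-p$. Taking the expected logarithm of the ratio, and conditioning each step on its prefix, we get
\[ 0=\E\sum\Big(q_0\ln\frac{q_0}{1-p}+q_1\ln\frac{q_1}{p}+\nu\ln\frac{\nu}{p}\Big). \]
Since $u\ln(u/v)\ge u-v$, the first two terms add up to at least $q_0+q_1-1=-\nu$.
\end{proof}

\begin{claim}\label{clm:couple}
Some $x$-lazy strategy keeps $m=\E\sum\min\{\nu,p\}$ elements in expectation.
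\end{claim}
\begin{proof}
For each proper prefix let $\mu=\min\{\nu,p\}<1$. In advance, and independently for all prefixes, toss a coin with heads probability $\mu/p$. Also draw an independent \emph{default symbol} from the distribution $(q_0,q_1,\nu-\mu)/(1-\mu)$.

The strategy writes a transcript of its own. At each step it probes the element determined by its current prefix. If the element is active and the coin of the prefix is heads, it keeps the element and writes \texttt{mark}. Otherwise it keeps nothing and writes the default symbol.

The element has not been probed before, so it is kept with conditional probability $\mu$. The next symbol therefore has distribution $(q_0,q_1,\nu)$, and the written transcript has the same law as a true one. In particular, the probes follow a root-leaf path of $\T$, and the expected number of kept elements is as claimed. The kept set is contained in the set $B$ of the leaf reached, so it is $x$-good.

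Finally, let the plan be the sequence of probes obtained by following the default symbols from the current prefix. The strategy departs from this plan only after keeping an element.
\end{proof}

To connect the two claims, we use the inequality
\begin{equation}\label{eq:pointwise}
\nu\ln\frac{\theta p}{\nu}\le(\theta+\ln M)\min\{\nu,p\}+\frac pM .
\end{equation}
It follows from $\ln y\le y$. Indeed, if $\nu\ge p$, the left side is at most $\theta p$. If $\nu<p$, it equals $\nu\ln(\theta M)+\nu\ln\frac{p}{M\nu}$, which is at most $\nu(\theta+\ln M)+p/M$.

Sum~\eqref{eq:pointwise} over the steps in $H$, take expectations, and add Claim~\ref{clm:entropy}. This gives
\[ \E|B|\cdot\ln\theta\le\E|B|+(\theta+\ln M)\,m+1. \]
The lemma follows because $\ln\theta-1\ge\frac12\ln\theta$ for $\theta\ge8$.
\end{proof}

\section{Adaptivity and Hindsight}\label{sec:product}

The next lemma combines the two previous sections. Its parameter $s$ sets the smallest coefficient that we hand to a lazy strategy.

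\begin{lemma}\label{lem:master}
Let $V\ge\NA$, $K\ge8$ and $1\le s\le K$. Suppose that for every $x\ge V/s$, every $x$-lazy strategy keeps at most $U/x$ elements in expectation. Then
\[ \OPT\le\Big(32+\frac{3L+s\,\ee^{K/s}}{K}\Big)V+276\,KU. \]
If $f$ is unweighted, the last term may be divided by $\ln K$.
\end{lemma}

\begin{proof}
Write each $b_i$ as a sum of three vectors, which hold its entries above $2V$, its entries at most $V/s$, and its remaining entries. Call the last vector $c_i$. We bound the three contributions to $\OPT=\E[\max_ib_i(A)]$ separately.

The entries above $2V$ contribute at most $2V$, by Lemma~\ref{lem:base}(ii). For the entries at most $V/s$, take $\lambda=K/V$. By~\eqref{eq:convex} and Lemma~\ref{lem:base}(i), their load on any path is at most $s\ee^{K/s}$. By Lemma~\ref{lem:mgf} they contribute at most $(L+s\ee^{K/s})V/K$. To the vectors $c_i$ we apply Lemma~\ref{lem:kernel}, obtaining a kernel $H$. Altogether,
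\begin{equation}\label{eq:tokernel}
\OPT\le\Big(8+\frac{3L+s\,\ee^{K/s}}{K}\Big)V+\E\big[\max_ic_i(A\cap H)\big].
\end{equation}

Cover $(V/s,2V]$ by the ranges $(x_j,2x_j]$, where $x_j=2^jV/s<2V$ and $j\ge0$. There are at most $2+\log_2K\le3\ln K$ of them. At each leaf choose an index $i$ maximizing $c_i(A\cap H)$, and let $B_j$ be the set of elements $e\in A\cap H$ with $c_i(e)\in(x_j,2x_j]$. This set is $x_j$-good. Lemma~\ref{lem:online}, with $M=\ee^{22K}$ and $\theta=K$, bounds the contribution of range $j$ by
\[ 2x_j\,\E|B_j|\le\frac{4x_j}{\ln K}\Big(23K\cdot\frac{U}{x_j}+1\Big)\le\frac{92KU+8V}{\ln K}. \]
So the last term of~\eqref{eq:tokernel} is at most $276KU+24V$. If $f$ is unweighted, at most one range contributes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:product}}

\begin{proof}
An $x$-lazy strategy is online and earns at least $x$ per kept element. So Lemma~\ref{lem:master} applies with $V=\NA$, $U=\ON$ and $s=K$. For every $K\ge8$ it gives
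\begin{equation}\label{eq:tradeoff}
\OPT\le(35+3L/K)\,\NA+276K\cdot\ON.
\end{equation}
With $K=8+\sqrt{L\cdot\NA/\ON}$ we get $\OPT=O\big(\NA+\ON+\sqrt{L\cdot\NA\cdot\ON}\big)$. The first two terms are absorbed by the third, because Lemma~\ref{lem:base}(iii) gives
\[ \max\{\NA,\ON\}^2\le\max\{\NA,\ON\}\cdot\OPT\le(2L+4)\cdot\NA\cdot\ON. \]
Hence $\OPT^2=O(L)\cdot\NA\cdot\ON$.

For unweighted $f$ the last term of~\eqref{eq:tradeoff} is divided by $\ln K$. Choosing $K=8+\sqrt{L\ln L}$ then gives $\OPT\le O(\sqrt{L/\ln L})\cdot\max\{\NA,\ON\}$.
\end{proof}

\subsection{Lower Bound}\label{sec:product-lb}

We place a copy of the blocks example of~\cite{BIK07,Rub16} at each vertex of the tree example of~\cite{GNS17}.

\begin{proof}[Proof of Theorem~\ref{thm:product-lb}]
Let $p=1/\max\{\alpha,\beta\}$ and $k=p^{-\beta}$. Take a $k$-ary tree of depth $\alpha$, and give each edge its own \emph{block} of $\beta$ elements, each active with probability $p$. Each root-leaf path defines a linear function, with coefficient $1$ on the elements of its blocks and $-\alpha\beta$ elsewhere. So $f(S)=|S|$ if $S$ lies along one root-leaf path, and $f(S)=0$ otherwise. The number of linear functions is $W=k^\alpha$, as required.

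A strategy starts at the root. At each vertex it probes all $k$ blocks directly below that vertex in a fixed order, and then moves to a child of its choice. The feasible sequences are the prefixes of such sequences.
\begin{itemize}
\item At each level, some block is entirely active with probability $1-(1-1/k)^k\ge\frac12$. Moving along such a block whenever there is one gives $\OPT\ge\alpha\beta/2$.

\item A non-adaptive strategy traverses fixed edges. The probed part of any root-leaf path consists of traversed edges and at most one more block. Hence $\NA\le\alpha\beta p+\beta\le2\beta$.

\item An online strategy earns nothing if it keeps elements from two blocks of the same level. Once it has kept its first element at a level, the unprobed part of that block has at most $\beta p\le1$ active elements in expectation. Hence $\ON\le2\alpha$.\qedhere
\end{itemize}
\end{proof}

\section{Changes of Plan}\label{sec:plans}

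We now prove Theorem~\ref{thm:plans}. Throughout this section $r\ge1$ and $V=\PL_r$, so that $V\ge\NA$.

\subsection{Upper Bound for Few Changes}

A lazy strategy may change its plan more than $r$ times. We control this with a version of the subtree property of~\cite{GNS17}: any state of a strategy can be reached without changes of plan, by ignoring the outcomes along the way.

\begin{lemma}\label{lem:truncate}
If $x\ge2V/(r+1)$, then every $x$-lazy strategy keeps at most $2V/x$ elements in expectation.
\end{lemma}
\begin{proof}
Fix the private coins of the strategy. Let $Y$ be the number of elements it keeps, and let $h=r+1$. For $j\ge0$, condition on any history that ends just as the $(jh)$-th element is kept. For $j=0$ this is the empty history. Let $\sigma$ be the sequence probed in this history.

Define a new strategy whose first plan is $\sigma$, followed by the plan that the lazy strategy holds after this history. It disregards the outcomes on $\sigma$. It then imitates the lazy strategy, except that it makes only the first $r$ further changes of plan. It thus probes the next $\min\{Y-jh,h\}$ elements that the lazy strategy would keep. These are active and form an $x$-good set, so
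\[ \E\big[\min\{Y-jh,h\}\mid\text{history}\big]\le V/x\le h/2. \]
By Markov's inequality, $Y\ge(j+1)h$ has conditional probability at most $\frac12$. Therefore $\Pr[Y\ge jh]\le2^{-j}$, and $\E[Y]\le\sum_{j\ge0}2^{-j}\,V/x=2V/x$.
\end{proof}

We may assume $L\ge\ee^{32}$, since otherwise Lemma~\ref{lem:base}(iii) bounds the gap by a constant. Let $K_0=\sqrt L$ in general, and $K_0=\sqrt{L\ln L}$ for unweighted functions. Set
\[ K=\min\Big\{\frac{(r+1)\ln L}{8},\,K_0\Big\}\qquad\text{and}\qquad s=\min\Big\{\frac{r+1}{2},\,K\Big\}. \]
Then $K\ge8$ and $1\le s\le K$. Also $K/s\le\frac14\ln L$, so $s\ee^{K/s}\le K_0L^{1/4}\le L$. By Lemma~\ref{lem:truncate} we may take $U=2V$ in Lemma~\ref{lem:master}. This gives
\[ \frac{\OPT}{V}\le32+\frac{4L}{K}+552K=O\Big(\frac{L}{r\ln L}+\frac{L}{K_0}+K_0\Big), \]
which is $O\big(\frac{L}{r\log L}+\sqrt L\big)$ in general. For unweighted functions the term $552K$ becomes $552K/\ln K\le552K_0/\ln K_0$, and the bound is $O\big(\frac{L}{r\log L}+\sqrt{L/\log L}\big)$.

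\subsection{Upper Bound for Many Changes}

When $r$ is large, we can afford to react to every active element of the kernel. Let $K=\frac1{22}\ln(r/2)$. If $K<8$, then $r$ is bounded, and Lemma~\ref{lem:base}(iii) already gives a gap of $O(L/\log(r+1))$. Otherwise we use~\eqref{eq:tokernel} with $s=K$. Its kernel satisfies $p(H)\le r/2$.

Walk down $\T$, using the true outcomes at the nodes of $H$ and independently presampled outcomes elsewhere. The set $H\cap R$ then has the same law as in a true run of $\T$. As the plan, take the path on which all future elements of $H$ are inactive. The plan changes only at active elements of $H$, and we make only the first $r$ changes. With $Z=|H\cap R|$, we miss at most $\max\{Z-r,0\}\le2^{Z-r}$ elements of $H\cap R$, each with coefficients $c_i(e)\le2V$.

Lemma~\ref{lem:mgf}, with the all-ones vector and $\lambda=\ln2$, gives $\E[2^Z]\le\ee^{r/2}\le2^r$. So we miss at most one element in expectation, and
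\[ V\ge\E\big[\max_ic_i(A\cap H)\big]-2V. \]
Substituting in~\eqref{eq:tokernel} yields $\OPT\le(14+3L/K)V$. The gap is therefore $O(1+L/\log(r+1))$.

\subsection{Lower Bounds}

Both terms of the lower bound come from one family of unweighted instances. Take $N$ disjoint $k$-ary trees of depth $d\ge2$. The elements are the edges, each active with probability $p$. Let $f(S)$ be the largest number of edges of $S$ on one root-leaf path of one tree. The width is at most $Nk^d$.

The trees must be visited in a fixed order, and in each one the strategy makes a single descent as in \S\ref{sec:product-lb}. A descent has $d$ \emph{stages}, each of which probes the $k$ edges below the current vertex in a fixed order. An edge is \emph{traversed} if the strategy goes on to probe an edge below it.

\begin{claim}\label{clm:lb}
For these instances, $\PL_r\le1+Ndp+\min\{r,\;1+rdkp\}$.
\end{claim}
\begin{proof}
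A root-leaf path contains at most one probed edge that is not traversed. So the value of a run is at most $1$ plus the largest number of active traversed edges in one tree. Each stage has at most one traversed edge. Call a stage \emph{disturbed} if the plan is changed immediately after one of its probes.

In an undisturbed stage, the traversed edge is the one named by the plan in force when the stage begins. An edge named at that time is active with probability $p$, and there are at most $Nd$ stages. So the undisturbed stages of all trees together supply at most $Ndp$ active traversed edges in expectation.

The disturbed stages supply at most $r$ such edges. For the other term in the minimum, call a stage \emph{late} if an earlier stage of the same tree is disturbed. There are at most $rd$ late stages, and we know whether a stage is late before it begins. Hence all late stages together contain at most $rdkp$ active probed edges in expectation. In each tree, at most one disturbed stage is not late.
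\end{proof}

In both cases below the adaptive strategy descends along an active edge whenever there is one.
\begin{itemize}
\item \emph{One tree.} Let $N=1$, $k=d$ and $p=1/d$, as in~\cite{GNS17}. Each stage has an active edge with probability at least $\frac12$, so $\OPT\ge d/2$. Claim~\ref{clm:lb} gives $\PL_r\le r+2$. The width is at most $d^d$, so we may take $d=\Theta(L/\log L)$. The gap is $\Omega(L/(r\log L))$.

\item \emph{Many trees.} Let $N=k=(2rd)^d$ and $p=1/(rdk)$. Each stage has an active edge with probability at least $1-\ee^{-1/(rd)}\ge1/(2rd)$. So each tree independently yields an entirely active path with probability at least $1/N$, and $\OPT\ge d/2$. Since $Ndp\le1$ and $rdkp=1$, Claim~\ref{clm:lb} gives $\PL_r\le4$. The width is at most $(2rd)^{d(d+1)}$, so we may take $d=\Theta\big(\sqrt{L/\log(rL)}\big)$. The gap is at least $d/8$.
\end{itemize}
In either case, if no $d\ge2$ fits within width $W$, then the claimed bound is $O(1)$ and holds trivially. This completes the proof of Theorem~\ref{thm:plans}.

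\section{Conclusions}

For XOS functions of width $W$, the adaptivity gap and the hindsight gap have product $O(\log W)$. Fewer than $\sqrt{\log W}$ changes of plan bring the gap down to $O(\sqrt{\log W})$, and polylogarithmically many do little better.

Our bounds leave two things open. First, for $r$ between $(\log W)^{O(1)}$ and $W^{\Omega(1)}$, the bounds in Theorem~\ref{thm:plans} can differ by as much as about $(\log W)^{1/4}$. We conjecture that the lower bound is the truth. Second, for weighted functions we lose a factor of $\sqrt{\log\log W}$ by treating each range of coefficients separately, and we do not know whether this loss is necessary. It would also be interesting to find these strategies efficiently for specific constraints, since our constructions start from the optimal decision tree.

\end{document}
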